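# On a short proof of block-sparse recovery via mixed $l_2/l_q$ minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Xu proved that if a measurement matrix has block restricted isometry constant $\delta_{2k}<1/2$, then mixed $l_2/l_q$ minimization with sufficiently small $q$ recovers block $k$-sparse signals exactly and is stable under noise and approximate sparsity. In this article, we give a short self-contained proof. It rests on one tail estimate, proved in a few lines, and on the triangle inequality. It needs no restricted orthogonality, no converse Hölder or shifting inequality, no polytope decomposition and no optimization of parameters. The proof works for every $\delta_{2k}<1$ and $0<q<2(1-\delta_{2k})/(3-\delta_{2k})$. A short supplement shows that under the original hypothesis $\delta_{2k}<1/2$, every $0<q\le1$ is admissible.

**Keywords:** Block-sparse recovery, Compressed sensing, Block-RIP, $l_2/l_q$ minimization

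## 1 Introduction

Compressed sensing reconstructs a sparse signal from an underdetermined set of linear measurements. When the non-zero entries come in blocks, it is natural to penalize the Euclidean norms of the blocks. Eldar and Mishali [1] introduced a block version of the restricted isometry property (RIP) and showed that $l_2/l_1$ minimization succeeds when $\delta_{2k}<\sqrt2-1$. Wang, Wang and Xu [2], adapting an argument of Lai and Liu [3], proved that $l_2/l_q$ minimization succeeds when $\delta_{2k}<1/2$ and $q$ is below a threshold $q_0(\delta_{2k})$. Their proof quotes a restricted orthogonality lemma and a converse Hölder inequality, combines two tail estimates, and maximizes several functions of an auxiliary ratio. The noisy case takes a second calculation.

Other routes to such results are known, mostly for blocks of size one.

- Sun [4] treated every $\delta_{2k}<1$ with $q$ small. His tail estimate takes three lemmas, with multivariable maximizations and a case analysis. Wen, Li and Zhu [5] enlarged his range of $q$, deriving their tail estimate from a shifting inequality.
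- Hsia and Sheu [6] sharpened the converse Hölder inequality and, with computer assistance, reached $\delta_{2k}\le1/2$ for $q\le0.9181$.
- For $q=1$, Andersson and Strömberg [7] reached $\delta_{2k}<4/\sqrt{41}$, using a refined orthogonality estimate and the norm inequality of Cai, Wang and Xu [8]. Gao and Ma [9] gave the block version.
- Cai and Zhang [10] obtained the sharp condition $\delta_{2k}<1/\sqrt2$ for $q=1$ from a sparse representation of polytopes and a quadratic identity. Their method was extended to $q<1$ in [11,12] and to blocks in [13,14].

This article gives a simpler proof of Theorems 1 and 2 of [2]. We do not claim to improve the best known recovery thresholds. We follow the scheme of Candès, Romberg and Tao [15], as Sun did: cut the tail of the error into sorted pieces and apply the triangle inequality. The difficulty is to bound the sum of the norms of these pieces with a constant that tends to zero with $q$. One observation settles it: if a piece carries a fraction $s$ of the $l_q$ mass, then the next piece carries at most $1-s$.

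Sections 2, 3 and 4 fix the setting. Section 5 contains the complete proof, for $\delta_{2k}<1$ and small $q$. Section 6, which is not needed for the theorems of [2], covers all $0<q\le1$ when $\delta_{2k}<1/2$. Section 7 concludes.

## 2 Block-sparsity

Divide the coordinates of $\mathbb R^N$ into $m$ fixed blocks of arbitrary sizes, and write $x[i]$ for the $i$th block of $x$. Fix an integer $1\le k\le m$.

**Definition 1** ([1]). A vector is *block $k$-sparse* if at most $k$ of its blocks are non-zero.

For a set $T$ of block indices, $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. For $0<q\le1$, put
$$\|x\|_{2,q}=\Big(\sum_{i=1}^m\|x[i]\|_2^q\Big)^{1/q}.$$
We often use $(\alpha+\beta)^q\le\alpha^q+\beta^q$ for $\alpha,\beta\ge0$. In particular, $\|\cdot\|_{2,q}^q$ satisfies the triangle inequality. Hölder's inequality gives
$$k^{1/2-1/q}\|u\|_{2,q}\le\|u\|_2\qquad\text{for block $k$-sparse }u.\tag{1}$$

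The *sorted pieces* $v_1,v_2,\dots$ of a vector $v$ are defined as follows: $v_1$ keeps the $k$ blocks of $v$ of largest norm, $v_2$ keeps the next $k$, and so on. Ties are broken arbitrarily, and the pieces are zero once the blocks run out.

## 3 Block-RIP

**Definition 2** ([1]). A matrix $\Phi\in\mathbb R^{M\times N}$ has the *block-RIP* of order $2k$ with constant $\delta=\delta_{2k}\ge0$ if
$$(1-\delta)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta)\|u\|_2^2\tag{2}$$
for all block $2k$-sparse $u$.

## 4 Non-convex recovery method

Let $x\in\mathbb R^N$ be arbitrary, and let $T_0$ index its $k$ blocks of largest norm. We observe $y=\Phi x+z$ with $\|z\|_2\le\epsilon$, where $\epsilon=0$ is the noiseless case. Let $x^*$ be any solution of
$$\min_u\|u\|_{2,q}^q\quad\text{s.t.}\quad\|y-\Phi u\|_2\le\epsilon.\tag{3}$$

The error $h=x^*-x$ satisfies two standard inequalities:
$$\|\Phi h\|_2\le2\epsilon,\qquad \|h_{T_0^c}\|_{2,q}^q\le\|h_{T_0}\|_{2,q}^q+2\|x_{T_0^c}\|_{2,q}^q.\tag{4}$$
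The first holds because $x$ and $x^*$ are both feasible. The second follows from minimality:
$$\|x_{T_0}\|_{2,q}^q+\|x_{T_0^c}\|_{2,q}^q\ge\|x+h\|_{2,q}^q\ge\|x_{T_0}\|_{2,q}^q-\|h_{T_0}\|_{2,q}^q+\|h_{T_0^c}\|_{2,q}^q-\|x_{T_0^c}\|_{2,q}^q.$$

## 5 Sufficient block-sparse recovery conditions

**Theorem 1 (Noiseless recovery).** *Suppose that $\Phi$ satisfies (2) with $\delta<1$, and that*
$$0<q<q_0(\delta):=\frac{2(1-\delta)}{3-\delta}.$$
*If $\epsilon=0$, then every solution $x^*$ of (3) satisfies*
$$\|x-x^*\|_{2,q}\le C\,\|x_{T_0^c}\|_{2,q},\qquad\|x-x^*\|_2\le C\,k^{1/2-1/q}\|x_{T_0^c}\|_{2,q},\tag{5}$$
*where*
$$C=\Big(\frac{2(1+\rho)}{1-\rho}\Big)^{1/q},\qquad\rho=\Big(\frac{1+\delta}{1-\delta}\cdot\frac{q}{2-2q}\Big)^{q/2}.$$
*In particular, $x^*=x$ whenever $x$ is block $k$-sparse.*

**Remark 1.** The condition $q<q_0$ is a rearrangement of $\rho<1$, and $q_0\le2/3$. Theorem 1 of [2] asserts the bounds (5), with constants depending on $q$ and $\delta$, for $\delta<1/2$ and all $q$ below some $q_0(\delta)\in(0,1]$. It is therefore a special case.

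The proof needs one lemma.

**Lemma 1.** *For $0<q\le2/3$, the sorted pieces of any $v\in\mathbb R^N$ satisfy*
$$\sum_{j\ge2}\|v_j\|_2\le\sqrt{\frac{q}{2-2q}}\;k^{1/2-1/q}\|v\|_{2,q}.$$

*Proof.* We may assume $v\ne0$ and rescale so that $\|v\|_{2,q}^q=k$. With $n=2/q-2\ge1$, the right-hand side is then $\sqrt{k/n}$.

The numbers $s_j=\|v_j\|_{2,q}^q/k$ sum to $1$, so $s_{j+1}\le1-s_j$. By the sorting, every block of $v_{j+1}$ has norm at most $s_j^{1/q}$. Hence
$$\|v_{j+1}\|_2^2\le s_j^{(2-q)/q}\,\|v_{j+1}\|_{2,q}^q\le k\,s_j^{n+1}(1-s_j)\le k\,s_j^2\int_{s_j}^1t^{n-1}\,dt\le\frac kn\,s_j^2.$$
Take square roots and sum over $j\ge1$. ∎

*Proof of Theorem 1.* We allow any $\epsilon\ge0$, so that the argument also covers noise. Let $h_1,h_2,\dots$ be the sorted pieces of $h_{T_0^c}$, and put
$$a=\|h_{T_0}+h_1\|_2,\quad b=k^{1/2-1/q}\|h_{T_0^c}\|_{2,q},\quad\sigma=k^{1/2-1/q}\|x_{T_0^c}\|_{2,q},\quad\eta=\frac{2\epsilon}{\sqrt{1-\delta}}.$$
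Since $h_{T_0}+h_1=h-\sum_{j\ge2}h_j$ is block $2k$-sparse, (2), (4) and the triangle inequality give
$$\sqrt{1-\delta}\;a\le\|\Phi(h_{T_0}+h_1)\|_2\le2\epsilon+\sqrt{1+\delta}\sum_{j\ge2}\|h_j\|_2.$$
By Lemma 1, $a\le\rho^{1/q}b+\eta$. This gives the first of the two inequalities
$$a^q\le\rho\,b^q+\eta^q,\qquad b^q\le a^q+2\sigma^q,\tag{6}$$
and the second follows from (4) and (1). Substituting the second into the first yields $(1-\rho)a^q\le2\rho\sigma^q+\eta^q$, and so
$$a^q+b^q\le2a^q+2\sigma^q\le C^q(\sigma^q+\eta^q).\tag{7}$$

Finally, $\|h\|_2\le a+b$ by Lemma 1, and $k^{q/2-1}\|h\|_{2,q}^q\le a^q+b^q$ by (1). Therefore
$$\max\big\{\|h\|_2,\;k^{1/2-1/q}\|h\|_{2,q}\big\}\le(a^q+b^q)^{1/q}\le C(\sigma^q+\eta^q)^{1/q}.\tag{8}$$
For $\epsilon=0$, this is (5). ∎

The same inequality gives the noisy result, which contains Theorem 2 of [2].

**Theorem 2 (Noisy recovery).** *Suppose that $\Phi$ satisfies (2) with $\delta<1$, that $0<q<q_0(\delta)$, and that $\|z\|_2\le\epsilon$. With $C$ as in Theorem 1 and $\eta=2\epsilon/\sqrt{1-\delta}$, every solution $x^*$ of (3) satisfies*
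$$\|x-x^*\|_2\le2^{1/q-1}C\,\big(k^{1/2-1/q}\|x_{T_0^c}\|_{2,q}+\eta\big).\tag{9}$$

*Proof of Theorem 2.* By convexity of $t\mapsto t^{1/q}$, we have $(\sigma^q+\eta^q)^{1/q}\le2^{1/q-1}(\sigma+\eta)$. Insert this in (8). ∎

**Remark 2.** The simplification lies in the proof of Lemma 1. The idea of a tail constant that vanishes with $q$ appears in Sun [4]. His estimate (Lemma 2.3 there) assumes a lower bound on the tail, which forces a further case distinction under noise. The closest earlier statement is Lemma 12 of [5], which has a somewhat smaller constant than ours but rests on a quoted shifting inequality.

The product $s^{2/q-1}(1-s)$ occurs in [3] and in equation (22) of [2]. There it is used once, with $s=s_1$, to bound the sum of *squares* $\sum_{j\ge2}\|v_j\|_2^2$. The sum of norms is bounded separately, with constant $1$, and this causes the restriction $\delta<1/2$. Applying the product bound to every piece controls the sum of norms directly. Both lemmas of [2] and all its maximizations then become unnecessary.

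## 6 Recovery for all $0<q\le1$

The theorems of [2] assert only that a threshold $q_0$ exists. For some $\delta<1/2$, however, inequality (26) in their proof admits larger $q$ than our Theorem 1. The next result includes those exponents as well.

**Theorem 3 (All exponents).** *Suppose that $\Phi$ satisfies (2) with $\delta<1/2$, and let $0<q\le1$. Then every solution of (3) satisfies (9), and also (5) if $\epsilon=0$, with*
$$C=\Big(\frac2{1-2\delta}\Big)^{1/q},\qquad\eta=\frac{2\sqrt{1+\delta}}{1-\delta}\,\epsilon.$$

**Remark 3.** We test $\Phi h$ against the image of the largest piece of $h$, as in the textbook proof that $\delta_{2k}<1/3$ suffices for $q=1$ [16, Theorem 6.9]. Passing from $q=1$ to smaller $q$ by monotonicity is an idea of Gribonval and Nielsen [17]. The gain from $1/3$ to $1/2$ comes from the following lemma.

**Lemma 2.** *The sorted pieces of any $v\in\mathbb R^N$ satisfy*
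$$\|v_1+v_2\|_2+\sum_{j\ge3}\|v_j\|_2\le\|v_1\|_2+k^{-1/2}\|v-v_1\|_{2,1}.$$

*Proof.* Put $t_j=k^{-1/2}\|v_j\|_{2,1}$. Every block of $v_{j+1}$ has norm at most $t_j/\sqrt k$, so $\|v_{j+1}\|_2^2\le t_jt_{j+1}$. Also $t_1\le\|v_1\|_2$ by (1). Hence
$$\|v_1+v_2\|_2\le\sqrt{\|v_1\|_2^2+\|v_1\|_2\,t_2}\le\|v_1\|_2+\frac{t_2}2,\qquad\|v_j\|_2\le\frac{t_{j-1}+t_j}2\quad(j\ge3).$$
Add these inequalities. ∎

*Proof of Theorem 3.* Assume $h\ne0$, and let $v_1,v_2,\dots$ be the sorted pieces of $h$ itself. Keep $\sigma$ as before, and now put
$$a=\|v_1\|_2>0,\quad b=k^{1/2-1/q}\|h-v_1\|_{2,q},\quad t=k^{-1/2}\|h-v_1\|_{2,1},\quad\rho=\frac\delta{1-\delta}<1.$$
Then $C^q=2(1+\rho)/(1-\rho)$ again, so it suffices to check (6) and the first inequality of (8). Every block of $h-v_1$ has norm at most $a/\sqrt k$, which gives $t\le a^{1-q}b^q$.

Let $S$ be a set of at most $2k$ blocks, and let $\Phi_S$ consist of the corresponding columns. By (2), the symmetric matrix $I-\Phi_S^T\Phi_S$ has norm at most $\delta$. Thus
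$$\langle v_1,w\rangle-\langle\Phi v_1,\Phi w\rangle\le\delta a\|w\|_2\qquad\text{for }w=v_1+v_2,\ v_3,\ v_4,\dots$$
These vectors sum to $h$, so Lemma 2, (2) and (4) give
$$a^2\le\langle\Phi v_1,\Phi h\rangle+\delta a(a+t)\le2\epsilon\sqrt{1+\delta}\;a+\delta a(a+t).$$
Hence $a\le\rho t+\eta\le\rho a^{1-q}b^q+\eta$. If $a>\eta$, division by $a^{1-q}$ gives the first inequality of (6). If $a\le\eta$, that inequality is trivial.

Replacing $T_0$ in the two $h$-terms of (4) by the indices of the $k$ largest blocks of $h$ can only decrease the left side and increase the right side. Together with (1), this gives the second inequality of (6).

Finally, Lemma 2 gives
$$\|h\|_2\le a+t\le a^{1-q}(a^q+b^q)\le(a^q+b^q)^{1/q},$$
and $k^{q/2-1}\|h\|_{2,q}^q\le a^q+b^q$ by (1). So (8) holds, and (5) and (9) follow as before. ∎

## 7 Conclusion

The recovery theorems of Wang, Wang and Xu follow from the triangle inequality and one elementary estimate on consecutive sorted pieces. The argument treats noiseless and noisy data together, and it applies whenever $\delta_{2k}<1$ and $0<q<2(1-\delta_{2k})/(3-\delta_{2k})$. A second estimate of the same kind gives every $0<q\le1$ when $\delta_{2k}<1/2$. These arguments do not reach the sharp relation between $q$ and $\delta_{2k}$, for which we refer to [10,12,14].
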